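# Sharp Worst-Case Margin Thresholds for Reweighted Least Squares in Predict-then-Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient way to make a predict-then-optimize pipeline decision-aware is to reweight its training points and refit. We determine the worst-case limits of this approach for a linear predictor fit by square loss, allowing the weights to be chosen with full knowledge of the true costs.

Suppose that, on a finite set of contexts, some linear model has reduced-cost margin $\gamma$ and misstates each normalized reduced cost by at most $\Delta<\gamma$, so that its regret is zero. For a linear program (LP) of dimension $k$, some weighting also has zero regret whenever $\gamma/\Delta>(1+\sqrt k)/2$. This constant is exact on the cube when $k$ is a power of four. With $q$ features, the worst-case threshold over all LPs is exactly the maximal projection constant of $q$-dimensional normed spaces, which is $4/3$ for two features and the golden ratio for three. For $q$ the square of a large prime, there are instances with $\gamma/\Delta=(1-o(1))\sqrt q$ on which every weighting makes almost every decision incorrectly. We also bound the threshold of each individual LP and give regret lower bounds for shortest paths.

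## 1 Introduction

When predicted costs feed a linear program, some prediction errors change the decision and others are harmless. Reweighting the training data exploits this difference while keeping the existing regression code and solver. Zhang, Amin and Perakis (2026) choose the weights with reduced cost influence functions (RCIFs). Their regret theory assumes a correctly specified linear model and a reduced-cost margin. Their experiments suggest that the benefit extends to misspecified models, and they note that the score itself does not depend on correct specification. Better scores, more iterations or more validation data might improve these results further. How close can *any* choice of weights come to the best linear predictor?

We answer this through the *critical margin* of an LP: the ratio of margin to misspecification above which some weighting is guaranteed to have zero regret. An unrestricted linear predictor needs only a ratio above $1$. For weighted least squares on finitely many contexts, with LP dimension $k$ and $q$ features, the worst-case ratio is $\Theta(\sqrt{\min(k,q)})$. We find its exact worst-case value in $k$ when $k$ is a power of four, and in $q$ for every $q$. In our main examples every label has the same optimal vertex, and yet every weighted fit sends some context to a different vertex.

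The lower bounds cover every scoring rule, number of iterations and validation size. They concern misspecified models, so they limit extensions of the RCIF theory and do not contradict it. The upper bounds show that good weights exist. They do not assert that RCIF finds them.

## 2 Related Work

**Reweighting for decisions.** Ren et al. (2018) learn example weights from a clean validation set. In predict-then-optimize (Elmachtoub and Grigas, 2022), Lawless and Zhou (2022) weight the square loss by the regret of a pilot fit, and Zhang et al. (2026) weight it by influence on reduced costs. Both report empirical gains under misspecification. Shah et al. (2024) show that certain learned weighted square losses are not Fisher consistent. Our lower bounds instead concern the best possible weights.

**Misspecified least squares.** The closest guarantee is that of Lattimore et al. (2020): an optimal design amplifies uniform misspecification by at most $\sqrt q$, measured against the reference linear model. In our terms this bounds the critical margin by $\sqrt q$. Their lower bounds, like those of Du et al. (2020), use nearly orthogonal features and apply to learners that query few points. Maran and Szepesvári (2025) quantify amplification by the Lebesgue constant of a design, with the worst target chosen after the design. Here all labels are seen and the weights are chosen last. This order matters: with one output, such weights remove the amplification entirely (Theorem 1 with $k=1$).

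**Projection constants.** Several of our tools come from Banach space theory. Sobczyk (1941) bounded projections through the associated reflections and used Hadamard matrices for lower bounds. König et al. (1983) obtained sharp bounds from equiangular systems. We also use a formula of Chalmers and Lewicki (2009) and the standard duality for minimal projections. Our contribution is to attain the upper bounds with one weighting at all contexts simultaneously, and to turn the lower bounds into wrong LP decisions under a margin.

## 3 Setting

**Downstream optimization.** The decision is a vertex $x^*(c)\in\arg\min_{x\in\mathcal X}c^\top x$, where $\mathcal X\subset\mathbb R^d$ is a polytope of dimension $k\ge1$. Ties may be broken by any rule. Regret is
$$\mathrm{Regret}(\hat c,c)=c^\top x^*(\hat c)-c^\top x^*(c).$$
Only the projection of a cost onto $T=\operatorname{span}(\mathcal X-\mathcal X)$ matters, so we identify costs with their projections.

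**Upstream predictor and data.** An *instance* consists of a reference parameter $\theta^\star$ and contexts $(z_i,c_i)_{i=1}^n$, where the $z_i$ span $\mathbb R^q$ and
$$c_i=\theta^\star z_i+e_i .$$
Here $c_i$ is the true cost and $e_i$ is the misspecification. The test context is uniform on $\{1,\dots,n\}$.

**Fitting algorithm.** A *weighting* is a vector $p\ge0$ for which $\Sigma_p=\sum_ip_iz_iz_i^\top$ is invertible. It may depend on the whole instance. It produces
$$\hat\theta_p=\arg\min_\theta\sum_ip_i\|\theta z_i-c_i\|_2^2,\qquad \hat c_i=\hat\theta_pz_i .$$
It is *correct* at $i$ if $\mathrm{Regret}(\hat c_i,c_i)=0$. Any nonnegative weighting of training and validation samples drawn from the instance takes this form once repeated contexts are merged, provided the fit is unique.

## 4 Preliminaries

**Reduced costs and margins.** Let $\mathcal E$ be the set of unit vectors, of both signs, parallel to edges of $\mathcal X$. In a nondegenerate standard-form LP these are the normalized simplex directions $\delta(B,j)/\|\delta(B,j)\|_2$, for bases $B$ and nonbasic indices $j$. The *reduced cost norm* on $T$ is
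$$\|c\|_{\rm rc}=\max_{\delta\in\mathcal E}\delta^\top c .$$
The *margin* $\pi(c)$ is the minimum of $\delta^\top c$ over the unit edge directions leaving $x^*(c)$, as in Assumption 2 of Zhang et al. A vertex is uniquely optimal when all edges leaving it have positive cost. Hence
$$\|e\|_{\rm rc}<\pi(c)\ \Longrightarrow\ c\text{ and }c+e\text{ have the same unique optimum.}\tag{1}$$
On the cube $[0,1]^k$, we have $\|c\|_{\rm rc}=\|c\|_\infty$ and $\pi(c)=\min_j|c_j|$.

**Hat matrices.** Let $Z$ have rows $z_i^\top$. Then $\hat c_i=\sum_jH_{ij}c_j$, where $H=Z\Sigma_p^{-1}Z^\top\operatorname{diag}(p)$ is a projection onto the column space of $Z$. The leverages $h_i=H_{ii}$ satisfy
$$0\le h_i\le1,\qquad \sum_ih_i=q .\tag{2}$$
We write $u_i=\hat c_i-\theta^\star z_i=\sum_jH_{ij}e_j$.

**Distance to Euclidean space.** The *distortion* of a norm $\|\cdot\|$ on $T$ is the least $\kappa$ such that $|v|\le\|v\|\le\kappa|v|$ for some inner-product norm $|\cdot|$. John (1948) proved $\kappa\le\sqrt k$. We write $\kappa(\mathcal X)$ for the distortion of $\|\cdot\|_{\rm rc}$.

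**Maximal projection constants.** Let $\lambda_q$ be the supremum, over $n$ and $q$-dimensional subspaces $V\subset\mathbb R^n$, of
$$\min\Big\{\max_i\sum_j|H_{ij}| : H\text{ is a projection onto }V\Big\}.$$
Chalmers and Lewicki (2009) proved that
$$\lambda_q=\sup\sum_{i,j}t_it_j|\Pi_{ij}|,\tag{3}$$
where the supremum is over $n$, unit vectors $t\in\mathbb R^n_+$, and rank-$q$ orthogonal projections $\Pi$. See also Foucart and Skrzypek (2017, Appendix A). Formula (3) shows that $\lambda_q$ is nondecreasing and at most $\sqrt q$. Known values include
$$\lambda_2=\tfrac43,\qquad\lambda_3=\tfrac{1+\sqrt5}2,\qquad\lambda_7=\tfrac52,\qquad\lambda_{23}=\tfrac{14}3$$
(Chalmers and Lewicki, 2010; Deręgowska and Lewandowska, 2023).

## 5 Critical margin

The margin and misspecification of an instance are
$$\gamma=\min_i\pi(\theta^\star z_i),\qquad\Delta=\max_i\|e_i\|_{\rm rc}.$$
If $\gamma>\Delta$, then $\theta^\star$ has zero regret by (1). A zero-regret predictor can then be found from the labels alone, by solving the linear inequalities $\delta^\top\theta z_i\ge1$ for all $i$ and all unit edge directions $\delta$ leaving $x^*(c_i)$. Any further margin that reweighting needs is therefore a cost of the method.

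**Definition 1 (Critical margin).** $\Gamma(\mathcal X,q)$ is the least $\Gamma\ge1$ such that every instance on $\mathcal X$ with at most $q$ features and $\gamma>\Gamma\Delta$ has a weighting that is correct at all contexts. We set $\Gamma(\mathcal X)=\sup_q\Gamma(\mathcal X,q)$.

## 6 Theoretical results

We first bound the critical margin from above and then construct matching instances. All proofs are in Appendix A.

### 6.1 Margins that suffice

The first lemma turns a bound on weighted averages into a bound at every context.

**Lemma 1 (Equalization).** Let $g_1,\dots,g_n\ge0$ be continuous functions on the strictly positive probability vectors, with $\sum_ip_ig_i(p)\le a$ for all $p$. For every $\epsilon>0$, some such $p$ satisfies $\max_ig_i(p)\le a+\epsilon$.

**Lemma 2 (Reflection).** For every instance, every norm on $T$ with distortion $\kappa$, and every $\epsilon>0$, some strictly positive weighting satisfies
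$$\max_i\|2u_i-e_i\|\le\kappa\max_i\|e_i\|+\epsilon .$$

**Theorem 1 (Upper bound).** For every polytope $\mathcal X$ of dimension $k$ and every $q$,
$$\Gamma(\mathcal X,q)\le\min\Big\{\frac{1+\kappa(\mathcal X)}2,\ \lambda_q\Big\}\le\min\Big\{\frac{1+\sqrt k}2,\ \sqrt q\Big\}.$$

### 6.2 Exact thresholds

By (2), weights can move leverage between contexts but cannot increase its total. We construct instances in which each context needs leverage to keep one reduced cost positive.

Let $x^0$ be a vertex with exactly $k$ edges, in directions $\delta_1,\dots,\delta_k$. The reduced costs $s_j(c)=\delta_j^\top c$ are coordinates on $T$.

**Lemma 3 (Leverage identity).** Let $n\le k$, $E\in[-1,1]^{n\times n}$, $\rho>0$ and $g>1$. Let the columns of $Z$ be a basis of a subspace containing $\mathbf 1$ and the columns of $\rho I-E$. Define an instance by
$$s_j(\theta^\star z_i)=g,\qquad s_j(e_i)=E_{ij}\ \ (j\le n),\qquad s_j(e_i)=0\ \ (j>n).$$
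Then $x^0$ is the unique optimum of every label, and every weighting satisfies
$$s_i(\hat c_i)=g+E_{ii}-\rho(1-h_i).$$
The weighting is incorrect at $i$ whenever this number is negative.

**Theorem 2 (Exact thresholds).** Write $\Gamma_k=(1+\sqrt k)/2$.

1. *(Dimension.)* If $k$ is a power of four, then $\Gamma([0,1]^k)=\Gamma_k$. For each $g\in(1,\Gamma_k)$ there is an instance with $\gamma/\Delta=g$, and with one vertex optimal for all labels, on which every weighting is incorrect with probability at least
$$\frac{\Gamma_k-g}{2\Gamma_k-g}.$$
2. *(Features.)* For every $q$, $\ \sup_{\mathcal X}\Gamma(\mathcal X,q)=\lambda_q$. The supremum may be restricted to cubes.
3. *(Both.)* For all $k$ and $q$, $\ \Gamma([0,1]^k,q)\ge\frac14\sqrt{\min(k,q)}$.

For example, when $k\ge16$ is a power of four, half the critical margin forces errors on a third of the contexts.

**Remark 1 (Noise and corruption).** These failures are stable. For fixed $Z$, the number $\chi=\sup_p\max_i\sum_j|H_{ij}|$ is finite (Stewart, 1989). If every observed label is within $\nu$ of its true cost in $\|\cdot\|_{\rm rc}$, each prediction moves by at most $\chi\nu$. The proof of Theorem 2 finds a reduced cost that is negative by an amount independent of $p$. Thus the failure persists under sufficiently small bounded noise and corruption, at every sample size.

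### 6.3 Failure on almost all contexts

Slightly below $\sqrt q$, the best weighting can already be wrong nearly everywhere.

**Theorem 3 (Abrupt transition).** Let $q=\ell^2$ for a prime $\ell\ge5$, and let $1\le t<\ell-2$. On the cube of dimension $\ell^3$ there is an instance with at most $q$ features, one vertex optimal for all labels, and
$$\gamma/\Delta=\sqrt q-1-t,$$
on which every weighting is correct with probability at most $1/t$.

Taking $t=q^{1/4}$ gives a ratio of $(1-o(1))\sqrt q$ and a success probability of $o(1)$. By Theorem 1, any ratio above $\sqrt q$ permits success probability one.

### 6.4 Bounds for each linear program

The obstruction extends beyond cubes. Using the operator norm induced by $\|\cdot\|_{\rm rc}$, define
$$\Lambda(\mathcal X)=\sup_{F\subsetneq T}\ \min\{\|P\|:P\text{ is a projection of }T\text{ with kernel }F\},$$
where $F$ ranges over subspaces.

**Theorem 4 (Individual LPs).**

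1. Every polytope satisfies
$$\Lambda(\mathcal X)\le\Gamma(\mathcal X)\le\frac{1+\kappa(\mathcal X)}2 .$$
Moreover, $\Gamma$ is bounded on a family of polytopes if and only if $\kappa$ is.
2. Let $\mathcal X=\{x\ge0:Ax=b\}$ be nondegenerate, with $\|\delta(B,j)\|_2\le D$ for all $B,j$. Suppose that
$$R:=\frac{\sqrt k}{8D\sqrt{2\ln(2k|\mathcal E|)}}>1 .$$
Then there is an instance with $\gamma/\Delta\ge R$ on which every weighting is incorrect with probability at least $1/4$.

**Remark 2.** The bound $D$ is Assumption (D5) of Zhang et al. For nondegenerate LPs with bounded $D$ and polynomially many edge directions, Theorem 4 shows that $\Gamma(\mathcal X)$ equals $\sqrt k$ up to a factor $O(\sqrt{\log k})$.

## 7 Examples

### 7.1 Four contexts

The smallest case of Theorem 2 can be checked by hand. Take $\mathcal X=[0,1]^4$ and the following data.

| $i$ | $z_i$ | $c_i$ |
|---|---|---|
| 1 | $(1,1,0)$ | $(1,9,1,1)$ |
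| 2 | $(1,-1,0)$ | $(9,1,1,1)$ |
| 3 | $(1,0,1)$ | $(1,1,1,9)$ |
| 4 | $(1,0,-1)$ | $(1,1,9,1)$ |

All costs are positive, so $x=0$ is always optimal. The constant predictor $(5,5,5,5)$ has $\gamma=5$, $\Delta=4$ and zero regret. For positive weights, the $i$-th coordinate of $\hat c_i$ is $1-8p_i^{-1}/\sum_jp_j^{-1}$. These four numbers sum to $-4$, so at least one decision is wrong.

### 7.2 Shortest path setting

For regret bounds without a margin, let $\|c\|_{\mathcal X}=\max_{x,x'\in\mathcal X}c^\top(x-x')$ and $\Delta_{\mathcal X}=\max_i\|e_i\|_{\mathcal X}$. Thus $\theta^\star$ misprices the difference between any two decisions by at most $\Delta_{\mathcal X}$.

**Proposition 1 (Regret).**

1. For every instance and $\epsilon>0$, some weighting has regret at most $\frac{1+\sqrt k}2\Delta_{\mathcal X}+\epsilon$ at every context.
2. Let $n\ge16$ be a power of four. Suppose an acyclic network has a set of more than $n$ arcs, each lying on a source–sink path, such that every source–sink path uses exactly one of them. Then there is an instance on which $\theta^\star$ has zero regret and $\Delta_{\mathcal X}\le2$, but every weighting has expected regret at least $(\sqrt n-3)/12$.

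For $n+1$ parallel arcs we have $k=n$, so the two bounds match up to a constant. The $\ell\times\ell$ grid has such a set of $2(\ell-1)$ arcs, namely those leaving its main antidiagonal. On this benchmark family the lower bound is $\Omega(\sqrt\ell\,\Delta_{\mathcal X})$.

### 7.3 Neural network upstream

Identity (2) also constrains learned features. The next example is a version of the masking effect in least-squares classification (Hastie et al., 2009) that survives all weights.

**Proposition 2 (Width).** On $n+1$ parallel arcs there are $n$ contexts in $\mathbb R^2$ on which a linear predictor has zero regret and the following holds. Take any network with an affine output layer and last hidden width $w$. At any stationary point of a strictly positively weighted, unregularized square loss, it is correct on at most $w+1$ contexts.

## 8 Conclusion

For linear least squares with one weight per point, the worst-case margin needed for zero regret exceeds the misspecification by a factor $\Theta(\sqrt{\min(k,q)})$. The exact factor is $(1+\sqrt k)/2$ when $k$ is a power of four and $q$ is unrestricted, and $\lambda_q$ when $k$ is unrestricted. Passing these thresholds requires changing something besides the weights, such as the loss or the regularizer.

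Two questions remain. Our upper bounds use a fixed-point theorem, and we have not given an efficient procedure that attains their constants. We also do not know whether $\Gamma(\mathcal X)$ is within a universal constant factor of $\kappa(\mathcal X)$ for every polytope.

## References

- B. L. Chalmers and G. Lewicki. Three-dimensional subspace of $l_\infty^{(5)}$ with maximal projection constant. *J. Funct. Anal.* 257, 2009.
- B. L. Chalmers and G. Lewicki. A proof of the Grünbaum conjecture. *Studia Math.* 200, 2010.
- B. Deręgowska and B. Lewandowska. A simple proof of the Grünbaum conjecture. *J. Funct. Anal.*, 2023. arXiv:2206.09454.
- S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- A. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science* 68, 2022.
- T. Figiel, J. Lindenstrauss and V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.* 139, 1977.
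- S. Foucart and L. Skrzypek. On maximal relative projection constants. *J. Math. Anal. Appl.* 447, 2017.
- T. Hastie, R. Tibshirani and J. Friedman. *The Elements of Statistical Learning*, 2nd ed. Springer, 2009.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- H. König, D. Lewis and P.-K. Lin. Finite dimensional projection constants. *Studia Math.* 75, 1983.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- C. Lawless and A. Zhou. A note on task-aware loss via reweighing prediction loss by decision-regret. arXiv:2211.05116, 2022.
- D. Maran and C. Szepesvári. Beyond least squares: Uniform approximation and the hidden cost of misspecification. *NeurIPS*, 2025. arXiv:2612.22499.
- N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. System Sci.* 49, 1994.
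- M. Ren, W. Zeng, B. Yang and R. Urtasun. Learning to reweight examples for robust deep learning. *ICML*, 2018.
- S. Shah, B. Wilder, A. Perrault and M. Tambe. Leaving the nest: Going beyond local loss functions for predict-then-optimize. *AAAI*, 2024.
- A. Sobczyk. Projections in Minkowski and Banach spaces. *Duke Math. J.* 8, 1941.
- G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112, 1989.
- W. Zhang, S. Amin and G. Perakis. Reduced cost influence functions for predict-then-optimize under noisy data. arXiv:2611.02086, 2026.

## A Technical appendices

### A.1 Proof of Lemma 1

Fix $t\in(0,1)$. For $w$ in the closed simplex, put $p(w)=(1-t)w+t\mathbf 1/n$. Map $w$ to the set of maximizers of $\sum_iw_i'g_i(p(w))$ over $w'$ in the simplex. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $w$.

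Since $g_i\ge0$ and $w_i\le p_i(w)/(1-t)$,
$$\max_ig_i(p(w))=\sum_iw_ig_i(p(w))\le\frac a{1-t}.$$
Take $t$ small. ∎

### A.2 Proof of Lemma 2

Choose an inner product with $|v|\le\|v\|\le\kappa|v|$. The normal equations are $\sum_ip_i(u_i-e_i)z_i^\top=0$. Multiplying on the right by $(\hat\theta_p-\theta^\star)^\top$ gives the matrix identity
$$\sum_ip_i(u_i-e_i)u_i^\top=0 .$$
Hence $\sum_ip_i\langle u_i-e_i,u_i\rangle=0$ for every inner product, including the chosen one. For each strictly positive probability vector $p$, it follows that
$$\sum_ip_i|2u_i-e_i|^2=\sum_ip_i|e_i|^2\le\max_i\|e_i\|^2 .$$
Apply Lemma 1 to $g_i(p)=|2u_i-e_i|^2$ and use $\|v\|\le\kappa|v|$. ∎

### A.3 Proof of Theorem 1

When $\gamma>\Delta$, implication (1) shows that a weighting with $\max_i\|u_i\|_{\rm rc}<\gamma$ is correct everywhere.

**Dimension bound.** Since $u_i=\frac12(2u_i-e_i)+\frac12e_i$, Lemma 2 gives a weighting with
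$$\max_i\|u_i\|_{\rm rc}\le\frac{1+\kappa(\mathcal X)}2\,\Delta+\epsilon .$$

**Feature bound.** For a strictly positive probability vector $p$, the matrix $\Pi_{ij}=\sqrt{p_i/p_j}\,H_{ij}$ is an orthogonal projection of rank at most $q$. By (3),
$$\sum_ip_i\sum_j|H_{ij}|=\sum_{i,j}\sqrt{p_ip_j}\,|\Pi_{ij}|\le\lambda_q .$$
Lemma 1 gives a weighting with $\sum_j|H_{ij}|\le\lambda_q+\epsilon$ for all $i$. Then $\|u_i\|_{\rm rc}\le(\lambda_q+\epsilon)\Delta$.

In both cases $\epsilon>0$ is arbitrary, which proves the first inequality. The second follows from $\kappa\le\sqrt k$ and $\lambda_q\le\sqrt q$. ∎

### A.4 Proof of Lemma 3

The constant reference predictor is linear in $z_i$ because $\mathbf 1$ lies in the column space of $Z$. Every label has all reduced costs at least $g-1>0$, so its unique optimum is $x^0$.

The projection $H$ fixes the columns of $\rho I-E$, which gives
$$HE=E-\rho(I-H).$$
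Therefore $s_i(\hat c_i)=g+(HE)_{ii}=g+E_{ii}-\rho(1-h_i)$. If this is negative, $x^0$ is not optimal for $\hat c_i$. ∎

### A.5 Proof of Theorem 2

The upper bounds are Theorem 1. The cases $k=1$ and $q=1$ are immediate.

**Part (1).** For $n=4^r$ with $r\ge1$, let
$$W=\begin{pmatrix}1&-1&1&1\\-1&1&1&1\\1&1&1&-1\\1&1&-1&1\end{pmatrix}^{\otimes r}.$$
This matrix is symmetric, has entries $\pm1$ and unit diagonal, and satisfies $W^2=nI$ and $W\mathbf 1=\sqrt n\,\mathbf 1$.

Let $V_+$ be its eigenspace for $\sqrt n$. It contains $\mathbf 1$ and is the column space of $\sqrt nI+W$. Since $\operatorname{tr}W=n$, its dimension is $(n+\sqrt n)/2$.

Apply Lemma 3 at the origin of $[0,1]^k$, for any $k\ge n$, with $E=-W$, $\rho=\sqrt n$ and feature space $V_+$. Then $\gamma=g$, $\Delta=1$, and
$$s_i(\hat c_i)=g-1-\sqrt n\,(1-h_i).$$
By (2), every weighting satisfies
$$\frac1n\sum_is_i(\hat c_i)=g-\Gamma_n,\qquad s_i(\hat c_i)\ge g-2\Gamma_n .\tag{4}$$
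If a fraction $f$ of these numbers is negative, then $g-\Gamma_n\ge f(g-2\Gamma_n)$. For $1<g<\Gamma_n$ this gives
$$f\ge\frac{\Gamma_n-g}{2\Gamma_n-g}>0 .$$
Take $n=k$ and let $g\uparrow\Gamma_k$.

**Part (2).** Fix $1<g<\lambda_q$. Choose a $q$-dimensional subspace $V\subset\mathbb R^n$ such that every projection onto $V$ has a row of $\ell_1$ norm greater than $g$. Let the columns of $Z$ be a basis of $V$.

*Step 1: remove parallel rows.* If $z_j=tz_i$ with $j\ne i$ and $|t|\le1$, delete row $j$. Any projection for the smaller system extends to one for the original system: add a zero column $j$, and let row $j$ be $t$ times row $i$. The largest row norm is unchanged, so deletion preserves the property of $V$. We may therefore assume that the $z_i$ are pairwise linearly independent.

*Step 2: create the margin.* For each $i$ choose $v_i\perp z_i$ with $v_i^\top z_j\ne0$ for all $j\ne i$. For large $M$, the vector $a_i=gz_i/\|z_i\|_2^2+Mv_i$ satisfies
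$$a_i^\top z_i=g,\qquad|a_i^\top z_j|\ge g\quad\text{for all }j.$$
Take a cube with one coordinate for each pair $(i,\sigma)\in\{1,\dots,n\}\times\{\pm1\}^n$. Let row $(i,\sigma)$ of $\theta^\star$ be $a_i^\top$, and let coordinate $(i,\sigma)$ of $e_j$ be $\sigma_j$. Then $\gamma=g$ and $\Delta=1$.

*Step 3: find a wrong decision.* For any weighting, $H$ projects onto $V$, so some $i$ has $\sum_j|H_{ij}|>g$. Choose $\sigma$ with $H_{ij}\sigma_j=-|H_{ij}|$ for all $j$. Coordinate $(i,\sigma)$ of $\hat c_i$ equals $g-\sum_j|H_{ij}|<0$, whereas that of $c_i$ is at least $g-1>0$. The weighting is incorrect at $i$. Let $g\uparrow\lambda_q$.

**Part (3).** Let $n$ be the largest power of four not exceeding $\min(k,q)$. If $n=1$, use $\Gamma\ge1$. Otherwise the instance in Part (1) has at most $n\le q$ features, and so
$$\Gamma([0,1]^k,q)\ge\Gamma_n>\tfrac14\sqrt{\min(k,q)}.\qquad∎$$

### A.6 Proof of Theorem 3

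We use the polynomial set system of Nisan and Wigderson (1994). Index the contexts by the $n=\ell^3$ polynomials of degree at most two over $\mathbb F_\ell$. Let $Y\in\{0,1\}^{n\times\ell^2}$ have as its rows the indicators of their graphs in $\mathbb F_\ell^2$.

Each graph has $\ell$ points, and distinct graphs share at most two. Thus $Y\mathbf 1=\ell\mathbf 1$, and
$$E=\ell I-YY^\top+\mathbf 1\mathbf 1^\top$$
has unit diagonal and entries in $\{-1,0,1\}$. The column space of $Y$ has dimension at most $\ell^2$ and contains both $\mathbf 1$ and the columns of $\ell I-E$.

Apply Lemma 3 with this space, $\rho=\ell$ and $g=\ell-1-t>1$. Then $\gamma=g$, $\Delta=1$, and
$$s_i(\hat c_i)=\ell h_i-t .$$
Correctness at $i$ requires $h_i\ge t/\ell$. By (2), at most $\ell^3/t$ contexts satisfy this. ∎

### A.7 Proof of Theorem 4

**Part (1).** The upper bound is Theorem 1. For the lower bound, fix $F\subsetneq T$. The projections with kernel $F$ form the affine space
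$$\mathcal P=\{P:\ P|_F=0,\ (I-P)T\subset F\}.$$
Let $P_*$ have minimum norm $L$ in $\mathcal P$. We show that $\Gamma(\mathcal X)\ge L$, and may assume $L>1$.

*Step 1: a dual certificate.* The norm $\|P\|$ is the maximum of finitely many linear functions $\delta^\top Pv$, where $\delta\in\mathcal E$ and $v$ is a vertex of the unit ball. At the minimizer, some convex combination of the active functions is constant on $\mathcal P$. Thus there are pairs $(\delta_a,v_a)_{a=1}^m$ and probabilities $\mu_a$ such that
$$\delta_a^\top P_*v_a=L\ \text{ for all }a,\qquad\sum_a\mu_a\,\delta_a^\top Pv_a=L\ \text{ for all }P\in\mathcal P.\tag{5}$$

*Step 2: two contexts for each pair.* Choose an edge $[x_a^-,x_a^+]$ with $x_a^+-x_a^-$ a positive multiple of $\delta_a$. Choose a cost $b_a$ whose set of minimizers is exactly this edge.

Let $G=\operatorname{span}\{P_*v_a\}$, let $\iota_a$ be the $a$-th unit vector of $\mathbb R^m$, and fix $t\in(1/L,1)$. For $\sigma=\pm1$ define
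$$z_{a,\sigma}=(\iota_a,\ \sigma P_*v_a),\qquad e_{a,\sigma}=\sigma v_a,\qquad\theta^\star(w,y)=M\sum_aw_ab_a-ty .$$
These features span $\mathbb R^m\times G$, and $\Delta=1$.

By (5), $\delta_a^\top\theta^\star z_{a,\sigma}=-\sigma tL$. Every other edge leaving either endpoint has positive cost under $b_a$. So, for large $M$, the unique optimum of $\theta^\star z_{a,\sigma}$ is $x_a^\sigma$, and $\gamma=tL>1$. By (1), $x_a^\sigma$ is also the unique optimum of the label.

*Step 3: every weighting yields a member of $\mathcal P$.* The map $U=\hat\theta_p-\theta^\star$ is the weighted least-squares fit to the vectors $e_{a,\sigma}$. Least squares commutes with linear maps of the labels, and $P_*e_{a,\sigma}$ is exactly the second block of $z_{a,\sigma}$. Hence $P_*U(w,y)=y$.

Put $Jy=U(0,y)$ for $y\in G$. Extend $J$ to the range of $P_*$ by the identity on a complement of $G$. Then $JP_*$ vanishes on $F$ and $P_*(I-JP_*)=0$, so $JP_*\in\mathcal P$.

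*Step 4: a wrong decision.* By (5), some $a$ has $\delta_a^\top JP_*v_a\ge L$. For this $a$,
$$\delta_a^\top(\hat c_{a,+}-\hat c_{a,-})=2\delta_a^\top JP_*v_a-2tL\ge2(1-t)L>0 .$$
Correctness at both contexts would require $\delta_a^\top\hat c_{a,+}\le0\le\delta_a^\top\hat c_{a,-}$, which is impossible. Letting $t\uparrow1$ and taking the supremum over $F$ proves $\Gamma(\mathcal X)\ge\Lambda(\mathcal X)$.

*Step 5: bounded families.* Figiel et al. (1977) proved that there is a function $\varphi$, independent of dimension, with the following property. If every subspace of a finite-dimensional normed space is the range of a projection of norm at most $C$, then the distortion is at most $\varphi(C)$.

If $\Gamma(\mathcal X)\le C$, then $I-P_*$ projects onto $F$ with norm at most $1+C$, for every proper subspace $F$. Hence $\kappa(\mathcal X)\le\varphi(1+C)$. The converse follows from the upper bound.

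**Part (2).** Fix a basis $B$ and number its nonbasic indices $1,\dots,k$. Let $n$ be the largest power of four not exceeding $k$. Since $D\ge1$, the hypothesis $R>1$ implies $n\ge64$.

Take $W$ and $V_+$ from A.5. For signs $\xi\in\{\pm1\}^n$, apply Lemma 3 with
$$\delta_j=\delta(B,j),\qquad E_{ij}=-\xi_iW_{ij}\xi_j,\qquad\rho=\sqrt n,\qquad g=\sqrt n/4 .$$
The feature space is the span of $\mathbf 1$ and $\operatorname{diag}(\xi)V_+$. Its dimension is at most $(n+\sqrt n)/2+1$.

*Margin.* We have $\gamma\ge g/D\ge\sqrt k/(8D)$.

*Misspecification.* Each $\delta\in\mathcal E$ equals $\sum_jy_j\delta(B,j)$, where $y$ is its vector of nonbasic coordinates. In particular $\|y\|_2\le1$, and
$$|\delta^\top e_i|=\Big|\sum_{j\le n}y_jW_{ij}\xi_j\Big| .$$
For uniform random signs, Hoeffding's inequality bounds the probability that this exceeds $s$ by $2e^{-s^2/2}$. A union bound over the $n$ contexts and the $|\mathcal E|/2$ pairs $\pm\delta$ shows that some $\xi$ has $\Delta\le\sqrt{2\ln(2k|\mathcal E|)}$. For this choice, $\gamma/\Delta\ge R$.

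*Errors.* By Lemma 3 and (2), every weighting satisfies
$$\frac1n\sum_is_i(\hat c_i)\le g-\frac{1+\sqrt n}2+\frac1{\sqrt n}\le-\frac{\sqrt n}4,\qquad s_i(\hat c_i)\ge g-1-\sqrt n\ge-\sqrt n .$$
At least a quarter of these numbers are therefore negative. ∎

### A.8 Proof of Proposition 1

**Part (1).** Optimality of $x^*(\hat c)$ gives $\mathrm{Regret}(\hat c,c)\le\|\hat c-c\|_{\mathcal X}$. Also,
$$\hat c_i-c_i=\tfrac12(2u_i-e_i)-\tfrac12e_i .$$
Apply Lemma 2 to $\|\cdot\|_{\mathcal X}$, whose distortion is at most $\sqrt k$.

**Part (2).** Number $n+1$ of the designated arcs $0,1,\dots,n$. Use the features and the matrix $W$ from Part (1) of A.5, with $g=\Gamma_n/2>1$. At context $i$, assign costs as follows:

- arc $0$ costs zero;
- arc $j\in\{1,\dots,n\}$ costs $g-W_{ij}$;
- any remaining designated arcs cost $g$;
- all other arcs cost zero.

Let $\theta^\star$ be the constant predictor obtained by omitting the terms $W_{ij}$. It always selects a path through arc $0$, which has zero regret. Each path uses one designated arc, so $\Delta_{\mathcal X}\le2$.

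Every weighting reproduces the zero costs exactly. By (4), it predicts a negative cost for arc $i$ at context $i$ on at least a third of the contexts. At those contexts the selected path avoids arc $0$ and has true cost at least $g-1=(\sqrt n-3)/4$. ∎

### A.9 Proof of Proposition 2

Let $z_1,\dots,z_n$ be distinct unit vectors in $\mathbb R^2$, and put $\tau=n/(n+1)$. At context $i$, arc $0$ costs zero and arc $j\ge1$ costs $\tau-\mathbf 1\{i=j\}$. Arc $i$ is uniquely optimal. The linear predictor that assigns $0$ to arc $0$ and $-z_j^\top z$ to arc $j$ selects it.

At a stationary point, the output layer solves a weighted least-squares problem on the hidden features and a constant. Its hat matrix fixes $\mathbf 1$, has nonnegative diagonal, and has trace at most $w+1$.

At context $i$ the network therefore predicts $0$ for arc $0$ and $\tau-h_i$ for arc $i$. Correctness requires $h_i\ge\tau$. If $m$ contexts are correct, then $m\tau\le w+1$, so
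$$m\le w+1+\frac m{n+1}<w+2 .\qquad∎$$
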